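# The Logical AND of Diffusion Models Using Needle Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

The AND operation of SuperDiff aims to generate one trajectory that is equally likely under several pre-trained diffusion models. We determine in what sense this is possible. The published update does not equalize the true densities, even with exact scores and vanishing steps. With learned scores, no algorithm can reliably return a point of equal density. We prove that the goal becomes attainable once $M-1$ directions are left undecided, where $M$ is the number of models.

Our sampler runs a single trajectory that is simultaneously a correct generation trajectory of every model. It ends in a log-concave measure on an affine subspace of dimension at most $M-1$, which is optimal. For two models, everything except one real number is generated in common. The guarantee holds for arbitrary bounded distributions, including ones with disjoint supports. The error for each model is at most 11 times the path-space error of its own sampler, plus any chosen tolerance. For fixed $M$, the number of network evaluations is polynomial in the signal-to-noise ratio and does not depend on the overlap of the models. The result is an algorithmic form of the Lovász–Simonovits localization lemma that needs only learned scores.

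## 1 Introduction

Reusing a diffusion model is far cheaper than training one, so there is much interest in combining models at inference time. Skreta et al. (2025a) showed that the log-density of a model can be tracked along a stochastic trajectory using its score alone. They built two operations on this Itô density estimator. The OR operation samples a mixture. The AND operation steers the trajectory so that the estimated densities of all models stay equal.

AND is the operation that yields new combinations of concepts, and it has no sampling guarantee. The difficulty is that different concepts barely overlap. A point where two such densities agree is very unlikely under both, and neither network was trained there. Correction schemes based on MCMC or particles (Du et al., 2023; Skreta et al., 2025b) rely on scores in the same regions, and particle corrections can amplify their errors (Soiffer et al., 2026). We therefore ask: ***Can one generation trajectory be correct for several pre-trained models at once, however little their distributions overlap?***

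**Present work.** We answer this question affirmatively. In Sec. 2.2 we show that the AND update deletes the noise along the differences of the scores, while continuing to treat the state as isotropically noised. This mismatch can make the true density ratio arbitrarily large. We also show that no point-valued AND can be justified by mean-square score accuracy.

In Sec. 3 we keep the deleted directions as unresolved variables. The state becomes a Gaussian window that is long in a few directions. Each model occupies its own part of the window, and all models give the window nearly the same mass. Thm. 1 shows that this process can be simulated with ordinary learned denoisers, losing only a constant factor in accuracy. In Sec. 4 we derive equal densities along the whole trajectory, an exactly weighted sampler for compositions, and a concept erasure guarantee against arbitrary classifiers.

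## 2 Preliminaries

### 2.1 Diffusion models and the Itô density estimator

Let $p^1,\dots,p^M$, with $M\ge2$, be distributions on the ball of radius $R\ge1$ in $\mathbb R^d$, and let $q^i_t=p^i*\mathcal N(0,tI)$. We choose units so that generation stops at $t=1$, and write $q^i=q^i_1$. Thus $R$ is the ratio of the data radius to the final noise level. We write $\mathsf n$ for the standard normal density.

We index generation by the precision $s=1/t\in[0,1]$ (Eldan, 2013; Montanari, 2023). For $X\sim p^i$ and an independent Brownian motion $W$, put $Y_s=sX+W_s$. Then $Y_s/s\sim q^i_{1/s}$. Define

$$\varphi^i(y,s)=\int e^{\langle y,x\rangle-s|x|^2/2}\,p^i(dx),\qquad m^i(y,s)=\nabla_y\log\varphi^i(y,s)=\mathbb E[X\mid Y_s=y].$$

The denoiser $m^i$ is an affine function of the score, and $q^i=\varphi^i(\cdot,1)\,\mathsf n$.

Fix the grid $s_k=k/N$ and write $Y_k$ for $Y_{s_k}$. A learned model is any family of measurable maps $\hat m^i_k$ from $\mathbb R^d$ into the ball of radius $R$. We use three laws for the path $(Y_0,\dots,Y_N)$, each with $Y_0=0$:

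- $\mathbb W$ has independent $\mathcal N(0,I/N)$ increments.
- $\mathbb Q^i$ is the true law described above.
- $\hat{\mathbb Q}^i$ is the law of the learned sampler, with increments $\mathcal N(\hat m^i_k(Y_k)/N,\ I/N)$.

On the first $k$ steps, the densities of $\mathbb Q^i$ and $\hat{\mathbb Q}^i$ with respect to $\mathbb W$ are

$$\varphi^i_k=\varphi^i(Y_k,s_k),\qquad \hat\varphi^i_k=\exp\sum_{j<k}\Big(\langle \hat m^i_j(Y_j),Y_{j+1}-Y_j\rangle-\frac{|\hat m^i_j(Y_j)|^2}{2N}\Big).\tag{1}$$

The sum in (1) is the discretized Itô density estimator in these coordinates. We measure the quality of model $i$ by

$$\varepsilon_i=\mathrm{TV}(\hat{\mathbb Q}^i,\mathbb Q^i).$$

This is the quantity controlled in the standard analysis of a single sampler (Chen et al., 2023; Benton et al., 2024).

> **Proposition 1** [Sampler error]. Let $\mathcal E_i^2=\frac1N\sum_{k<N}\mathbb E_{\mathbb Q^i}|\hat m^i_k(Y_k)-m^i(Y_k,s_k)|^2$ be the score-matching error. Then $\varepsilon_i\le\frac12(\mathcal E_i^2+R^2/N)^{1/2}$.

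We recall the proof in App. A.1.

### 2.2 Density control at a single point

Take the forward SDE with zero drift and unit diffusion coefficient, and let $v^i=\nabla\log q^i_t(x)$. An AND step of length $h$ in Skreta et al. (2025a, Prop. 6) is

$$\Delta x=h\sum_j\kappa_jv^j+\sqrt h\,\xi,\qquad \xi\sim\mathcal N(0,I),\qquad \sum_j\kappa_j=1.$$

The weights are chosen so that the estimated increments $\langle\Delta x,v^i\rangle-h|v^i|^2/2$ agree for all $i$. We start from $\mathcal N(0,TI)$ at $t=T$ and stop at $t=1$.

> **Proposition 2** [Bias of density control]. Suppose the $v^i$ are affinely independent. Then $\Delta x=hc+\sqrt h\,\Pi\xi$, where $c$ is their circumcenter and $\Pi$ projects orthogonally to their differences. With exact scores, in every dimension, the output $x$ has the following limits in probability.
>
> (a) Let $p^1=\delta_0$ and $p^2=\frac12(\delta_{Re}+\delta_{-Re})$ for a unit vector $e$. Then $\log(q^1(x)/q^2(x))\to R^2/2$ as $T\to\infty$, uniformly over time grids.
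>
> (b) Let $p^1=\delta_0$ and let $p^2$ be the unbounded law $\mathcal N(0,(b-1)I)$ with $b>1$. Then $\log(q^1(x)/q^2(x))\to\frac12\log b$ as $h\to0$ and then $T\to\infty$.

See App. A.2 for the proof. In both examples the estimator reports equal densities. The estimator's own theorem is not at fault. The weights $\kappa$ depend on $\xi$, so they change the diffusion coefficient, which that theorem requires to stay fixed.

A better update cannot remove the problem when the scores are learned.

> **Proposition 3** [No point-valued AND from learned scores]. There are two pairs $(p^1,p^2)$ and one pair of networks such that $\varepsilon_i\le e^{-R^2/8}$ and $\mathcal E_i^2\le R^2e^{-R^2/8}$ for both pairs, and the following holds. For any algorithm given these networks, one of the pairs has $|\log(q^1(x)/q^2(x))|\ge R^2/4$ at the output $x$ with probability at least $1/2$.

See App. A.3 for the proof.

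## 3 A common trajectory for different models

Generation can be read as a sequence of noisy linear measurements of an unknown sample. A weak measurement orthogonal to the differences of the models' posterior means has the same law under every model, to first order. If we make only such measurements, we never have to decide which model is being sampled. Eldan, Koehler and Zeitouni (2022) used this principle, with exact posterior means, to construct needle decompositions.

**Method overview.** Turning the principle into an algorithm raises two difficulties.

**(C1)** The accumulated noise becomes anisotropic, and the networks only remove isotropic noise. General anisotropic posterior sampling is intractable under cryptographic assumptions (Gupta et al., 2024).

**(C2)** The hidden directions depend on the networks. An error in one network changes where all the networks are evaluated afterwards.

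We handle (C1) in Sec. 3.1, by keeping the anisotropy in at most $2(M-1)$ significant directions. We handle (C2) in Sec. 3.2, by truncating the Itô weights in a way that is consistent over time.

For a tolerance $\delta\in(0,1)$ and a large absolute constant $C_0$, we set

$$N=\Big\lceil \frac{512R^4}{\delta^2}\Big\rceil,\qquad \gamma=\frac1{R^2MN},\qquad \rho=\frac{C_0MR}{\delta},\qquad \theta_0=\frac{\gamma\delta^2}{1024M\rho^4},$$

$$K=12(1+R^2)^{M-1},\qquad J=\Big\lceil\frac{192M\rho^2K}{\gamma\delta^2}\Big\rceil.\tag{2}$$

### 3.1 Controlling the hidden directions

The state consists of a level $k$, a vector $y$ and a matrix $B$. They record that, under $\mathbb W$ and given the measurements so far, the hidden part $u=Y_k-y$ has law $\mathcal N(0,B)$. Let $E$ be the span of the eigenvectors of $B$ with eigenvalue above $\gamma$, and let $\Pi_E$ project onto it. Put $\zeta=B^{-1/2}\Pi_Eu$, with the inverse taken on $E$.

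There are two kinds of step. Each uses a strength $\theta$ and an orthogonal projection $\Pi$, and produces a measurement $o$.

**Advance** (when $\dim E\le M-1$). Here $\theta=1/N$ and $\operatorname{rank}(I-\Pi)\le M-1$. We measure most of the next increment:

$$o=\theta^{-1/2}\Pi(Y_{k+1}-Y_k),\qquad y\gets y+\sqrt\theta\,o,\qquad B\gets B+\theta(I-\Pi),\qquad k\gets k+1.\tag{3}$$

**Release** (when $\dim E\ge M$). Here $\theta=\theta_0$ and $\Pi$ projects onto a line in $E$. We weakly measure something hidden earlier, using fresh noise $\xi\sim\mathcal N(0,I)$:

$$o=\Pi(\sqrt\theta\,\zeta+\xi),\qquad y\gets y+\frac{\sqrt\theta}{1+\theta}B^{1/2}o,\qquad B\gets B-\frac{\theta}{1+\theta}B^{1/2}\Pi B^{1/2}.\tag{4}$$

We start from $k=0$, $y=0$, $B=0$, and stop when $k=N$ and $\dim E\le M-1$. The projections may depend on earlier measurements and on independent random seeds. The *transcript* is the list of seeds and measurements.

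We call this procedure, applied to an input path, the *encoder*. We keep the symbols $\mathbb W,\mathbb Q^i,\hat{\mathbb Q}^i$ for the joint laws of the path and its transcript.

> **Proposition 4** [Hidden directions]. The following hold at every step.
>
> (a) Under $\mathbb W$, given the transcript, $(Y_0,\dots,Y_k)$ is Gaussian and $u\sim\mathcal N(0,B)$. Moreover $0\preceq B\preceq s_kI$.
>
> (b) We have $\dim E\le2(M-1)$. The total number of releases is at most $2M/(\theta_0\gamma)$.
>
> (c) Under $\mathbb Q^i$, given the transcript and $X$, we have $u\sim\mathcal N(BX,B)$. The density of the transcript with respect to $\mathbb W$ is
> $$L^i=\int e^{\langle y,x\rangle-\frac12x^\top(s_kI-B)x}\,p^i(dx).\tag{5}$$
>
> (d) Let $r$ be the density of $\mathcal N(0,B)$ with respect to $\mathcal N(0,B+R^2B^2)$. Then $\varphi^i(y+u,s_k)\,r(u)\le KL^i/4$ for all $u\in\operatorname{range}B$.

See App. B.1 for the proof.

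### 3.2 Choosing the directions on the fly

The sampler has no input path and draws each measurement itself. It maintains $\hat L$, the density of its own transcript with respect to $\mathbb W$.

To estimate posterior means, it draws *candidate* paths. A candidate is obtained by drawing $u\sim\mathcal N(0,B+R^2B^2)$, and then drawing $(Y_0,\dots,Y_k)$ from the Gaussian in Prop. 4(a) conditioned on $Y_k=y+u$. Running the estimator (1) along the candidate gives

$$\omega^i=\hat\varphi^i_k\,r(u)/\hat L.\tag{6}$$

A path *survives* for model $i$ if $\omega^i\le K$ and $|\zeta|\le\rho$ hold at the current step **and at every earlier step**. Each earlier test uses the state at that step and the corresponding prefix of the path.

The weight of a candidate is $\omega^i$ if it survives and $0$ otherwise. If all weights vanish, averages and resampling use equal weights.

> **Algorithm 1: NeedleDiff**
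>
> Set $k=0$, $y=0$, $B=0$, $\hat L=1$. While $k<N$ or $\dim E\ge M$:
>
> 1. Select advance or release, and $\theta$, as in Sec. 3.1. Define the feature $z^i=\hat m^i_k(Y_k)$ for an advance and $z^i=\zeta\mathbf 1\{|\zeta|\le\rho\}$ for a release.
> 2. Draw $J$ fresh candidates. Let $c^i$ be the weighted average of $z^i$ for model $i$.
> 3. For an advance, let $\Pi$ project onto the orthogonal complement of all differences $c^i-c^1$. For a release, let $\Pi$ project onto a line in $E$ orthogonal to them.
> 4. Draw $o\sim\mathcal N(\sqrt\theta\,\Pi c^1,\Pi)$.
> 5. Multiply $\hat L$ by the density of this law at $o$, with respect to $\mathcal N(0,\Pi)$ for an advance or $\mathcal N(0,(1+\theta)\Pi)$ for a release. Update the state by (3) or (4).
>
> Draw $w\sim\mathcal N(0,B(I-\Pi_E))$ and define a measure on the affine subspace $y+w+E$ by
> $$\lambda(dx)=\frac{\mathcal N(y+w,\ B\Pi_E)(dx)}{\hat L\ \mathsf n(x)}.$$
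> Draw $J$ fresh candidates. For each $i$, resample one according to the weights of model $i$, and set $x^i=y+w+\Pi_Eu$.
>
> **Return** $\lambda,x^1,\dots,x^M$.

The line in step 3 exists because $\dim E\ge M$. In either kind of step, $\Pi c^i$ does not depend on $i$, so step 4 favors no model.

### 3.3 Main result

> **Theorem 1** [Common trajectory]. Let $p^1,\dots,p^M$ be arbitrary distributions on the ball of radius $R$, and let the networks be arbitrary. Algorithm 1 makes at most $(MR/\delta)^C(1+R^2)^{M-1}$ network evaluations, where $C$ is absolute. The measure $\lambda$ lives on an affine subspace of dimension at most $M-1$, where its density is the exponential of a concave quadratic. Let $\mathbb P$ be the law of the algorithm.
>
> (i) The mean measure $\mathbb E_{\mathbb P}\lambda$ is exactly Lebesgue measure on $\mathbb R^d$.
>
> (ii) For every $i$, the law of $(\lambda,x^i)$ is within total variation distance
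> $$\eta_i:=11\varepsilon_i+6\delta$$
> of the probability measure $\mathbb P(d\lambda)\,q^i(x)\,\lambda(dx)$. The same bound holds with the whole transcript included.
>
> In particular, the law of $x^i$ is within $\eta_i$ of $q^i$, and
> $$\mathbb E_{\mathbb P}\Big|\int q^i\,d\lambda-1\Big|\le2\eta_i\qquad\text{for all }i.\tag{7}$$

See App. B.2 for the proof. By Prop. 1, $\eta_i\le6\mathcal E_i+7\delta$. This bound involves neither $d$, $R$, the overlap, nor the accuracy of the other networks. Apart from network evaluations, the algorithm performs Gaussian conditioning and eigendecompositions in dimension at most $dN$.

Any $M$ points lie on an affine subspace of dimension $M-1$. The content of the theorem is that one log-concave weight on that subspace gives the correct conditional law of every model. By (i), it also weights the gaps between the models correctly.

The dimension cannot be reduced. Take $p^i=\delta_{Re_i}$ for orthonormal $e_i$, with $R>2M^{3/2}$, and suppose each $x^i$ is within $1/(4M)$ of $q^i$. With probability at least $1/2$, every $x^i$ projects onto $\operatorname{span}(e_1,\dots,e_M)$ within distance $2M$ of $Re_i$. Such points are linearly independent.

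## 4 Applications

Proofs of the corollaries are in App. C.

### 4.1 Sampling equal densities (logical AND)

When $A=s_kI-B$ is invertible, $L^i$ in (5) is the density of $p^i*\mathcal N(0,A^{-1})$ at $A^{-1}y$, up to a factor independent of $i$. So the next result is the constraint that AND was designed to enforce, now for the true densities under a stretched noise kernel.

> **Corollary 1** [Density control]. For each $i$ and $\alpha>0$, with probability at least $1-2\eta_i/\alpha$ we have $|L^i/\hat L-1|\le\alpha$ at all steps simultaneously.

With exact scores, Prop. 3 no longer applies and the last coordinate can be resolved too.

> **Corollary 2** [Equal-density points]. Let $M=2$, let $\alpha\in(0,1)$, and let the denoisers be exact. With $\mathrm{poly}(R/\alpha)$ evaluations one finds a point $x$ in the support of $\lambda$ such that $|\log(q^1(x)/q^2(x))|\le\alpha$ with probability at least $1-\alpha$.

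### 4.2 Composition in $M-1$ dimensions

> **Corollary 3** [Exact weights]. Let $f\ge0$ be integrable. Put $Z_f=\int f\,d\lambda$ and, when $Z_f>0$, draw $x\sim f\lambda/Z_f$. Then $\mathbb E[Z_f\,g(x)]=\int fg\,dx$ for every bounded $g$.
>
> For $M=2$ and $f=q^1\mathbf 1\{|\log(q^1/q^2)|<\alpha\}$, we have $Z_f>0$ whenever $|\log(Z_{q^1}/Z_{q^2})|<\alpha$.

This covers $f=\min_iq^i$ and $f=\prod_iq^i$. It also covers the natural target of AND, which is $q^1$ conditioned on nearly equal densities. By (7), a run reaches that set with probability $1-O((\eta_1+\eta_2)/\alpha)$ for $\alpha\le1$, however rare the set is. Evaluating $f$ far from the data still requires accurate scores there.

**Shared factors.** Suppose that, for some subspace $V$, the $V^\perp$ component of every $\hat m^i_k$ is the same function of the $V^\perp$ component of its input. By induction, all candidates agree on $V^\perp$ and all differences $c^i-c^1$ lie in $V$. The outputs $x^i$ then agree exactly on $V^\perp$, although the algorithm is not told $V$.

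### 4.3 Concept erasure

Deleting the $M-1$ directions spanned by the differences of class means hides the class from linear predictors (Belrose et al., 2023). The same number of dimensions suffices against all predictors.

> **Corollary 4** [Erasure]. There is a randomized map $x\mapsto\lambda$, with the cost and form given in Thm. 1, that does not use the class of $x$ and whose output contains $x$ in its support. Its output laws for $x\sim q^i$ and $x\sim q^j$ are within $\eta_i+\eta_j$ in total variation. For any prior density $f$, the posterior of $x$ given $\lambda$ is proportional to $f\lambda$.

## 5 Related work

**Compositional diffusion models.** Liu et al. (2022) combine scores linearly. Du et al. (2023) and Skreta et al. (2025b) correct the resulting bias asymptotically. Exact composition is known under structural assumptions on the models (Bradley et al., 2025; Alesiani et al., 2026). Karczewski et al. (2025) found a related density estimator independently of Skreta et al. (2025a), and He et al. (2025) develop its reading as a likelihood ratio of paths. We know of no earlier guarantee for density control that holds for arbitrary bounded distributions with learned scores.

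**Localization.** The existence of log-concave needles that preserve prescribed integrals is classical (Lovász and Simonovits, 1993; Kannan et al., 1995; Fradelizi and Guédon, 2006). Klartag (2018) and Eldan et al. (2022) project the noise in stochastic localization to preserve a constraint. Our release step is a discrete form of the rank-reducing process in the latter paper. What we add is the sampling algorithm: interleaving releases with generation keeps each posterior computable, and the survival rule makes the computation stable under learned scores.

**Low-rank tilts and filtering.** Writing a low-rank quadratic tilt as an integral of linear tilts is the Hubbard–Stratonovich transform. It was used for sampling by Koehler et al. (2022), and for steering diffusion models by Moitra et al. (2026). The weights (6) are an instance of the formula of Kallianpur and Striebel (1968). Truncating importance weights at a single time is standard (Ionides, 2008).

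## 6 Conclusion

Any $M$ diffusion models of bounded data can share one generation trajectory until only $M-1$ coordinates remain. The shared trajectory needs no more score accuracy, up to a constant, than the standard guarantee for one model.

**Limitations.** The polynomial in Thm. 1 has a large degree, and we report no experiments. The radius $R$ typically grows like $\sqrt d$, and the cost is exponential in $M$. The weights in Cor. 3 can have large variance, so we do not claim efficient unweighted sampling of a product or a minimum.

**Future work.** We do not know whether the exponential dependence on $M$ is necessary. A version that reuses candidates between steps would be much closer to practice.

# Appendix

## A Proofs for Sec. 2

### A.1 Proof of Prop. 1

Under the true law, $Y$ has drift $m_s=m^i(Y_s,s)$ in its own filtration, and $m_s$ is a martingale bounded by $R$. Girsanov's theorem and orthogonality of martingale increments give

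$$2\,\mathrm{KL}(\mathbb Q^i\|\hat{\mathbb Q}^i)\le\sum_k\int_{s_k}^{s_{k+1}}\mathbb E|m_s-\hat m^i_k(Y_k)|^2ds\le\mathcal E_i^2+\frac1N\sum_k\mathbb E|m_{s_{k+1}}-m_{s_k}|^2.$$

The last sum is at most $R^2$. Pinsker's inequality finishes the proof. ∎

### A.2 Proof of Prop. 2

Let $V$ be the span of the score differences. The estimated increments agree exactly when $|\Delta x/h-v^i|$ does not depend on $i$, that is, when $\Delta x\in hc+V^\perp$. The form of the update says that $\Delta x-\sqrt h\,\xi\in hc+V$. Together these give $\Delta x=hc+\sqrt h\,\Pi\xi$.

(a) Put $z=\langle x,e\rangle$. Then $v^1=-x/t$ and $v^2=v^1+(R/t)\tanh(Rz/t)\,e$. While $z\ne0$, the coordinate $z$ receives no noise. On a grid $T=t_0>\dots>t_n=1$, the variable $y_k=z_k/t_k$ satisfies

$$y_{k+1}=y_k+\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big)\frac R2\tanh(Ry_k).$$

Hence $y_k$ almost surely never vanishes, and $|z_n|\le e^{R^2/2}|y_0|$ with $y_0\sim\mathcal N(0,1/T)$. The claim follows from $\log(q^1/q^2)=R^2/2-\log\cosh(Rz)$.

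(b) Both scores are radial. Put $\psi(t)=t(t+b-1)$. Then $c=-x\psi'/(2\psi)$, and

$$|x+\Delta x|^2=\Big(1-\frac{h\psi'}{2\psi}\Big)^2|x|^2+h\chi^2_{d-1},$$

with independent chi-square variables at different steps. Their total contribution has variance $O(h)$ for fixed $T$. So $|x|^2$ converges in probability to the solution $a(t)$ of $(a/\psi)'=-(d-1)/\psi$ with $a(T)=|x_T|^2$.

As $T\to\infty$, $a(T)/\psi(T)\to0$ in probability. Therefore $a(1)\to(d-1)\,b\log b/(b-1)$, and

$$\log\frac{q^1(x)}{q^2(x)}=\frac d2\log b-\frac{b-1}{2b}|x|^2\longrightarrow\frac12\log b.\qquad∎$$

### A.3 Proof of Prop. 3

Let $\beta=e^{-R^2/8}$. Both pairs have $p^2=\delta_{Re}$. The first has $p^1=\delta_{-Re}$, and the second has $p^1=(1-\beta)\delta_{-Re}+\beta\delta_0$.

The networks $\hat m^1\equiv-Re$ and $\hat m^2\equiv Re$ are exact for the first pair. For the second they give $\varepsilon_1\le\beta$ and, by Jensen's inequality, $\mathcal E_1^2\le\beta R^2$.

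Put $z=\langle x,e\rangle$. The log-ratio equals $-2Rz$ for the first pair and is at least $3R^2/8-Rz$ for the second. At every $x$, one of the two has absolute value at least $R^2/4$. The output has the same law for both pairs, which proves the claim. ∎

## B Proofs for Sec. 3

Let $\mathcal F_n$ be generated by the transcript of the first $n$ steps. A subscript $n$ denotes the state after these steps. Let $\mathcal H_n$ be generated by $\mathcal F_n$ and $(Y_0,\dots,Y_{k_n})$.

The type of the next step is $\mathcal F_n$-measurable, and the encoder reads a new increment only when it advances. So on $\mathcal H_n$, the densities of $\mathbb Q^i$ and $\hat{\mathbb Q}^i$ with respect to $\mathbb W$ are $\varphi^i_{k_n}$ and $\hat\varphi^i_{k_n}$. The encoder is the same under both laws, so their total variation distance is still $\varepsilon_i$.

### B.1 Proof of Prop. 4

(a) Each measurement is a linear function of the path, plus independent Gaussian noise for a release. Its coefficients are determined by the earlier transcript and an independent seed. Gaussian conditioning therefore applies inductively.

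In an advance, the unmeasured part of the increment is independent of $\mathcal H_n$ and of $o$, and has covariance $\theta(I-\Pi)$. In a release, $\operatorname{Cov}(u,o)=\sqrt\theta B^{1/2}\Pi$ and $\operatorname{Cov}(o)=(1+\theta)\Pi$. This gives the updates (3) and (4), and the reference laws in step 5 of the algorithm. An advance adds at most $I/N$ to $B$ and a release decreases $B$, so $B\preceq s_kI$.

(b) An advance starts with $\dim E\le M-1$ and adds a matrix of rank at most $M-1$. By Weyl's inequality it ends with $\dim E\le2(M-1)$. A release cannot increase $\dim E$.

All advances together add at most $M-1$ to $\operatorname{tr}B$. Each release removes at least $\theta_0\gamma/2$, which bounds their number.

(c) Jointly with $X=x$, the law $\mathbb Q^i$ has density $e^{\langle y+u,x\rangle-s_k|x|^2/2}$ with respect to $p^i\otimes\mathbb W$. Both claims follow from

$$e^{\langle u,x\rangle}\mathcal N(0,B)(du)=e^{x^\top Bx/2}\mathcal N(Bx,B)(du).$$

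(d) By the same identity, $\varphi^i(y+u,s_k)r(u)/L^i$ is an average, over $|x|\le R$, of the density ratios

$$\frac{d\mathcal N(Bx,B)}{d\mathcal N(0,B+R^2B^2)}(u)\le\det(I+R^2B)^{1/2}\,e^{|x|^2/(2R^2)}.$$

This inequality is obtained by maximizing over each coordinate of $u$ in an eigenbasis of $B$.

At most $2(M-1)$ eigenvalues of $B$ exceed $\gamma$, and none exceeds $1$. Since $\operatorname{rank}B\le MN$, the others sum to at most $\gamma MN=R^{-2}$. The right side is thus at most $e(1+R^2)^{M-1}\le K/4$. ∎

### B.2 Proof of Thm. 1

The loop ends at a stopping time $n_*\le N+2M/(\theta_0\gamma)$. Each batch of candidates costs at most $MJ(N+1)$ evaluations, so (2) gives the stated cost. The log-density of $\lambda$ is a quadratic with Hessian $I-B^{-1}\preceq0$ on $E$.

**Step 1: the exact identity.** Extend the encoder by a last measurement $w=(I-\Pi_E)u$. Under $\mathbb W$, it has the same conditional law as the algorithm's $w$. Given the extended transcript, $Y_N\sim\mathcal N(y+w,B\Pi_E)$.

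On extended transcripts, $d\mathbb P/d\mathbb W=\hat L>0$. Hence the joint law of the extended transcript and $Y_N$ under $\mathbb W$ is

$$\mathbb P(d\,\text{transcript})\ \mathsf n(x)\,\lambda(dx).\tag{8}$$

Its $x$-marginal is $\mathsf n(x)\,dx$, which proves (i). Multiplying (8) by $\varphi^i(x,1)$ shows that the target measure in (ii) is the law of the extended transcript and $Y_N$ under $\mathbb Q^i$.

**Step 2: the surviving mass.** Fix $i$ and drop it from the notation. Expectations are under $\mathbb P$. Let $G_n\in\mathcal H_n$ be the event that the encoder's input path passes the survival tests at steps $0,\dots,n$.

Let $\mu_n$ be the candidate law multiplied by $\mathbf 1_{G_n}\omega_n$. The conditional law of the path under $\mathbb W$ has density $r(u)$ with respect to the candidate law. By (6), on $\mathcal H_n$,

$$\hat{\mathbb Q}(G_n\cap\cdot)=\mathbb P(d\,\text{transcript})\,\mu_n(dY).\tag{9}$$

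Let $a_n\le K$ be the total mass of $\mu_n$. It is the density of $\hat{\mathbb Q}(G_n\cap\cdot)$ with respect to $\mathbb P$ on $\mathcal F_n$. Let $a'_{n+1}$ be the density of the same measure on $\mathcal F_{n+1}$. Then $a_0=1$ and $a_{n+1}\le a'_{n+1}$. Define

$$D_n=a'_{n+1}-a_n,\qquad S_n=1+\sum_{j<n}D_j.$$

By induction, $a_n\le S_n$ and $a'_{n+1}\le S_{n+1}$.

**Step 3: $S$ is a nearly constant martingale.** Let $\rho_n=R$ for an advance and $\rho_n=\rho$ for a release, so that $|z|,|c|\le\rho_n$. Under $\hat{\mathbb Q}$, given $\mathcal H_n$ and the new seed, the next measurement on $G_n$ has law $\mathcal N(\sqrt\theta\,\Pi z,\Pi)$. Under $\mathbb P$ it has law $\mathcal N(\sqrt\theta\,\Pi c,\Pi)$, because $\Pi c^1=\Pi c^i$. By (9),

$$a'_{n+1}=\int\frac{d\mathcal N(\sqrt\theta\,\Pi z,\Pi)}{d\mathcal N(\sqrt\theta\,\Pi c,\Pi)}(o)\,d\mu_n.$$

Given $\mathcal F_n$ and the seed, $D_n$ therefore has mean zero and second moment

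$$\iint\big(e^{\theta\langle\Pi(z-c),\Pi(z'-c)\rangle}-1\big)\,d\mu_n\,d\mu_n\le\theta\Big|\int(z-c)\,d\mu_n\Big|^2+16\theta^2\rho_n^4a_n^2.$$

Here we used $4\theta\rho_n^2\le1$, and $e^x-1\le x+x^2$ for $|x|\le1$.

Let $\hat\mu_n$ be the empirical measure of the $J$ candidates, each with its weight divided by $J$. It is an unbiased estimate of $\mu_n$. The definition of $c$ gives $\int(z-c)\,d\hat\mu_n=0$, so

$$\int(z-c)\,d\mu_n=\int z\,d(\mu_n-\hat\mu_n)-c\int d(\mu_n-\hat\mu_n).$$

Each weight is at most $K$ and has mean $a_n$. The right side thus has conditional second moment at most $4\rho^2Ka_n/J$. It follows that

$$\mathbb E[D_n^2\mid\mathcal F_n]\le\beta_n\max(1,a_n^2),\qquad \beta_n=\frac{4\theta\rho^2K}{J}+16\theta^2\rho_n^4.$$

By Prop. 4(b), the strengths $\theta$ sum to at most $3M/\gamma$. With (2), on every run,

$$\sum_{n<n_*}\beta_n\le\frac{12M\rho^2K}{\gamma J}+\frac{16R^4}{N}+\frac{32M\theta_0\rho^4}{\gamma}\le\frac{\delta^2}8.$$

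Put $v=\mathbb E(S_{n_*}-1)^2=\mathbb E\sum_{n<n_*}D_n^2$, which is finite. Since $\max(1,a_n^2)\le\max_jS_j^2$, Doob's inequality gives $v\le(\delta^2/8)\cdot4(1+v)$. Hence $v\le\delta^2$. As $S_{n_*}-1$ has mean zero,

$$\mathbb E(S_{n_*}-1)_+\le\delta/2.\tag{10}$$

**Step 4: most paths survive.** Consider the events

$$A_1=\{\exists k:\hat\varphi_k>2\varphi_k\},\qquad A_2=\{\exists n:|\zeta_n|>\rho\},\qquad A_3=\{\exists n:L_n>2\hat L_n\}.$$

Splitting $A_1$ by the first such $k$ gives $\mathbb Q(A_1)\le\hat{\mathbb Q}(A_1)/2$. Therefore $\hat{\mathbb Q}(A_1)\le2\varepsilon$.

Under $\mathbb Q$, given $\mathcal F_n$ and $X$, the vector $\zeta_n$ is Gaussian by Prop. 4. It has identity covariance, dimension at most $2M$, and mean of norm at most $R$. For $C_0\ge4$, its norm exceeds $\rho$ with probability at most $e^{-\rho^2/8}$. The number of states is at most a fixed power of $\rho$, so $\mathbb Q(A_2)\le1/\rho\le\delta$ once $C_0$ is large. Thus

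$$\hat{\mathbb Q}(A_1\cup A_2)\le3\varepsilon+\delta.$$

Let $\tau\ge1$ be the first $n$ with $L_n>2\hat L_n$, and put $\tau=\infty$ outside $A_3$. Outside $A_1$, Prop. 4(d) gives, for $n<\tau$,

$$\omega_n\le2\varphi_{k_n}r_n(u_n)/\hat L_n\le KL_n/(2\hat L_n)\le K.$$

So outside $A_1\cup A_2$, the path survives at all steps before $\tau$. By optional stopping and (10),

$$\hat{\mathbb Q}(A_3\cap G_{\tau-1})=\mathbb E[a'_\tau;A_3]\le\mathbb E[S_{n_*};A_3]\le\mathbb P(A_3)+\delta/2.$$

Also $\mathbb Q(A_3)=\mathbb E[L_\tau/\hat L_\tau;A_3]\ge2\,\mathbb P(A_3)$. Combining these bounds,

$$\hat{\mathbb Q}(A_3)\le3\varepsilon+\tfrac32\delta+\tfrac12\big(\hat{\mathbb Q}(A_3)+\varepsilon\big).$$

Hence $\hat{\mathbb Q}(A_3)\le7\varepsilon+3\delta$, and

$$\hat{\mathbb Q}(G_{n_*}^c)\le10\varepsilon+4\delta.\tag{11}$$

**Step 5: the output.** Let $g\in[0,1]$ be a function of the transcript and a path. Let $\bar g$ be its weighted average over the final candidates, and let $\hat a$ be the mass of $\hat\mu_{n_*}$. Then $\mathbb E\bar g$ is the mean of $g$ at the resampled candidate. By (9),

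$$\int_{G_{n_*}}g\,d\hat{\mathbb Q}=\mathbb E[\hat a\bar g]\le\mathbb E\bar g+\mathbb E(a_{n_*}-1)_++\mathbb E|\hat a-a_{n_*}|\le\mathbb E\bar g+\delta.$$

The last inequality uses (10), together with $\mathbb Ea_{n_*}\le1$ and $\sqrt{K/J}\le\delta/2$. With (11), the joint law of the transcript and the resampled candidate is within $10\varepsilon+5\delta$ of $\hat{\mathbb Q}$. It is therefore within $11\varepsilon+5\delta$ of $\mathbb Q$.

Finally, the algorithm replaces $(I-\Pi_E)u$ by an independent $w\sim\mathcal N(0,B')$, where $B'=B(I-\Pi_E)\preceq\gamma I$. Apply the same replacement to $\mathbb Q$. Given the transcript and $X$, the replaced vector has law $\mathcal N(B'X,B')$ and is independent of $\Pi_Eu$. The replacement changes the law of the extended transcript and $Y_N$ by at most $R\sqrt\gamma/2\le\delta$. By Step 1, this proves (ii).

Taking the two marginals in (ii) gives the remaining claims. ∎

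## C Proofs for Sec. 4

**Proof of Cor. 1.** The process $L^i_n/\hat L_n$ is the density of $\mathbb Q^i$ with respect to $\mathbb P$ on $\mathcal F_n$. By Step 1 of App. B.2, it equals $\mathbb E[\int q^i\,d\lambda\mid\mathcal F_n]$. Apply Doob's maximal inequality and (7). ∎

**Proof of Cor. 2.** Take $\delta=\alpha^2/500$, so that $\eta_i\le7\delta$. By (7) and Markov's inequality, with probability at least $1-\alpha$ both masses $Z_i=\int q^i\,d\lambda$ lie within $\alpha/16$ of $1$. If $E=\{0\}$, return the single point, where $q^1/q^2=Z_1/Z_2$.

Otherwise write $B\Pi_E=vv^\top$ with $|v|\le1$, and put $x(z)=y+w+zv$. In this coordinate, $\nu_i=q^i\lambda/Z_i$ has density proportional to $e^{-z^2/2}\varphi^i(x(z),1)$. This is a mixture of unit Gaussians with means in $[-R,R]$. By Chebyshev's inequality, the interval $I=\{|z|\le R+8/\sqrt\alpha\}$ has $\nu_i(I)\ge1-\alpha/64$.

Let $\psi_i$ be the density of $\nu_i$ conditioned on $I$. Both densities are continuous, so they agree somewhere in $I$. The derivative

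$$(\log\psi_i)'(z)=\langle v,m^i(x(z),1)\rangle-z$$

costs one evaluation. It is $R^2$-Lipschitz, and it is bounded on $I$ by $2R+8/\sqrt\alpha$. Riemann sums on a grid of size $\mathrm{poly}(R/\alpha)$ therefore compute both log-densities accurately enough to find a point with $|\log(\psi_1/\psi_2)|\le\alpha/2$. On $I$,

$$\log\frac{q^1}{q^2}=\log\frac{\psi_1}{\psi_2}+\log\frac{Z_1\nu_1(I)}{Z_2\nu_2(I)},$$

and the last term has absolute value at most $\alpha/2$. ∎

**Proof of Cor. 3.** By Thm. 1(i), $\mathbb E[Z_fg(x)]=\mathbb E\int fg\,d\lambda=\int fg\,dx$.

For the second claim, $Z_{q^1}/Z_{q^2}$ is an average of the continuous function $q^1/q^2$ over the support of $\lambda$. That support is connected, so the value is attained. A relative neighborhood of such a point lies in $\{f>0\}$ and has positive $\lambda$-measure. ∎

**Proof of Cor. 4.** Given $x$, draw a Brownian bridge from $0$ to $x$ on the grid. Apply the extended encoder to it, choosing the projections and updating $\hat L$ as in Algorithm 1. Then $x\in y+w+E$.

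If $x$ has density $f$, the path has density $f(Y_N)/\mathsf n(Y_N)$ with respect to $\mathbb W$. By (8), the joint law of $(\lambda,x)$ is $\mathbb P(d\lambda)f(x)\lambda(dx)$, which gives the posterior. For $f=q^i$, (7) shows that the law of $\lambda$ is within $\eta_i$ of $\mathbb P$. The triangle inequality completes the proof. ∎
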